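# Neyman-Pearson classification: a short proof of the oracle inequalities for sparse LDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Neyman-Pearson (NP) paradigm, a classifier should keep its type I error below a level $\alpha$ and, subject to that, have a small type II error. Tong, Xia, Wang and Feng (2020) gave NP oracle inequalities for NP-sLDA, which thresholds a lassoed discriminant score at an order statistic. We give a short, self-contained proof of their theorem, with fewer assumptions and explicit constants. The proof uses no margin assumption, detection condition, truncation of the feature space or support recovery. Its main step compares the lasso with the simple regression of the labels on the oracle score, which makes the noise term conditionally Gaussian.

## 1 Introduction

A binary classifier can err in two ways. Its *type I error* is the probability of labeling a class 0 observation as 1, and its *type II error* is the probability of the opposite mistake. When the first matters more, as in screening for a serious disease, the *Neyman-Pearson (NP) paradigm* (Scott and Nowak, 2005; Rigollet and Tong, 2011) caps it at $\alpha$ and minimizes the second. A trained classifier satisfies *NP oracle inequalities* if, with high probability, it respects the cap and its type II error is close to the best possible.

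Tong (2013) and Zhao et al. (2016) obtained such inequalities for plug-in classifiers with bounded features. Tong et al. (2020) treated the sparse linear discriminant analysis (LDA) model. Their classifier, NP-sLDA, combines the lassoed direction of Mai et al. (2012) with the umbrella threshold of Tong et al. (2018). Their proof establishes support recovery for the lasso and bounds the error of the score uniformly on a truncated feature space. It then controls the region where the classifier and the oracle disagree, using conditional margin and detection conditions. Liu et al. (2025) use the same truncation and conditions for tensor data. Wang et al. (2024) work directly with the Gaussian model, but with a different classifier and fewer features than observations.

Our proof rests on three observations.

1. Under the LDA model, the type II error of a linear classifier is determined by its type I error and its angle with the oracle direction. This is classical; Fan et al. (2012), for example, build on the corresponding formula for the overall error. The estimated threshold therefore never has to be compared with the oracle threshold.
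2. Whenever the probability guarantee of Tong et al. (2020) is nontrivial, their bound follows from the *slow rate* of the lasso, which needs no control of the selected variables.
3. The slow rate has a short proof if the lasso is compared with a *fitted* multiple of the oracle direction.

The closest earlier work on the lasso step is Gaynanova (2020), who proves slow rates for the same estimator under i.i.d. sampling with comparable class probabilities. Our deterministic argument is the standard one found in her Theorem 1 and Corollary 1; see also Greenshtein and Ritov (2004). Her reference point is the population coefficient, and she identifies the dependence between design and residuals as a key difficulty. A fitted reference point removes that difficulty, since the residuals then interact only with a Gaussian part of the design that is independent of them. Splitting a Gaussian design along one direction is an idea from single index models (Brillinger, 1982; Plan and Vershynin, 2016; Neykov et al., 2016).

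Section 2 fixes notation and Section 3 recalls the classifier. Section 4 develops the lemmas and the oracle inequalities, and Section 5 comments on their scope. Appendix A states the only outside results that we use, and Appendix B contains the two longer proofs.

## 2 Notations and model setup

Class $j\in\{0,1\}$ has feature distribution $P_j=\mathcal N(\mu^j,\Sigma)$ on $\mathbb R^d$, where $\Sigma$ is positive definite and $\mu_d=\mu^1-\mu^0\ne0$. A classifier $\phi$ has errors $R_0(\phi)=P_0(\phi=1)$ and $R_1(\phi)=P_1(\phi=0)$. We write $\|b\|$ for the Euclidean norm, $\|b\|_\Sigma=(b^\top\Sigma b)^{1/2}$, and $\|M\|_\infty$ for the largest absolute row sum of a matrix. Put
$$
\beta=\Sigma^{-1}\mu_d,\qquad D=\|\beta\|_\Sigma,\qquad L=\|\beta\|_1 .
$$
Let $\Phi$ be the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$. The likelihood ratio is an increasing function of $\beta^\top x$, so the NP oracle at level $a\in(0,1)$ is
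$$
\phi_a^*(x)=\mathbf 1\{\beta^\top x>\beta^\top\mu^0+Dz_a\}.
$$

Let $A$ be the support of $\beta$ and $s=|A|$. As in Tong et al. (2020), set
$$
\varphi=\|(\Sigma_{AA})^{-1}\|_\infty,\qquad \Delta=\|(\mu_d)_A\|_\infty,\qquad \kappa=\|\Sigma_{A^cA}(\Sigma_{AA})^{-1}\|_\infty .
$$
Let $\sigma^2$ be an upper bound for the diagonal entries of $\Sigma$. We have $\beta_A=(\Sigma_{AA})^{-1}(\mu_d)_A$, and the eigenvalues of $(\Sigma_{AA})^{-1}$ are at most $\varphi$. Hence
$$
L\le s\varphi\Delta,\qquad L\le\sqrt s\,\|\beta\|\le\sqrt{s\varphi}\,D,\qquad D^2\le\varphi\|(\mu_d)_A\|^2. \tag{1}
$$

## 3 Constructing the NP-sLDA classifier

There are three independent i.i.d. samples of fixed sizes. The samples $\mathcal S_0$ and $\mathcal S_0'$ come from $P_0$ and have sizes $n_0$ and $n_0'$. The sample $\mathcal S_1$ comes from $P_1$ and has size $n_1$. Let $n=n_0+n_1$ and $m=n_0\wedge n_1$, and fix $\alpha,\delta_0,\delta_0'\in(0,1)$.

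### 3.1 Estimating the direction

List $\mathcal S_0\cup\mathcal S_1$ as $x_1,\dots,x_n$. Code the labels by $y_i=-n/n_0$ in class 0 and $y_i=n/n_1$ in class 1, so that $\sum_i y_i=0$. The sLDA direction is the coefficient vector of the lasso regression of $y_i$ on $x_i$ with an unpenalized intercept. Let $\widetilde X$ be the $n\times d$ data matrix with centered columns. Minimizing over the intercept gives
$$
\hat\beta\in\arg\min_b\big\{n^{-1}\|y-\widetilde Xb\|^2+\lambda\|b\|_1\big\}. \tag{2}
$$
Let $\hat\mu_d$ be the class 1 sample mean minus the class 0 sample mean, and let $\widehat\Sigma$ be the pooled sample covariance with divisor $n-2$. The coding of $y$ and the analysis of variance identity give
$$
n^{-1}\widetilde X^\top y=\hat\mu_d,\qquad G:=n^{-1}\widetilde X^\top\widetilde X=\frac{n-2}{n}\,\widehat\Sigma+\frac{n_0n_1}{n^2}\,\hat\mu_d\hat\mu_d^\top. \tag{3}
$$

### 3.2 Estimating the threshold

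Let $B_p$ denote a Binomial$(n_0',p)$ variable. If $(1-\alpha)^{n_0'}\le\delta_0$, the order
$$
k^*=\min\{k\in\{1,\dots,n_0'\}:\ \mathbb P(B_{1-\alpha}\ge k)\le\delta_0\}
$$
is well defined. Let $\widehat C_\alpha$ be the $k^*$-th smallest of the scores $\hat\beta^\top x$, $x\in\mathcal S_0'$. The NP-sLDA classifier is
$$
\hat\phi_{k^*}(x)=\mathbf 1\{\hat\beta^\top x>\widehat C_\alpha\}.
$$

## 4 Theoretical analysis

### 4.1 Technical lemmas

For $b\neq0$, define
$$
\rho(b)=\frac{b^\top\mu_d}{\|b\|_\Sigma}=\frac{b^\top\Sigma\beta}{\|b\|_\Sigma}.
$$
This quantity is unchanged when $b$ is multiplied by a positive number, and $|\rho(b)|\le D=\rho(\beta)$. The first lemma splits the excess type II error into a cost for the threshold and a cost for the direction.

**Lemma 1.** *Let $b\ne0$, and let $\phi(x)=\mathbf 1\{b^\top x>t\}$ have type I error $a\le\alpha$. Then*
$$
R_1(\phi)-R_1(\phi_\alpha^*)\le\frac{\alpha-a}{\alpha}+\frac{D-\rho(b)}2. \tag{4}
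$$
*Moreover, every $b\neq 0$ satisfies*
$$
D-\rho(b)\le 2\|b-\beta\|_\Sigma^2/D. \tag{5}
$$

*Proof.* Since $t=b^\top\mu^0+\|b\|_\Sigma z_a$, we have $R_1(\phi)=\Phi(z_a-\rho(b))$. In the same way $R_1(\phi_a^*)=\Phi(z_a-D)$. As $\Phi'\le1/2$,
$$
R_1(\phi)-R_1(\phi_a^*)\le\{D-\rho(b)\}/2 .
$$
The randomized test $(a/\alpha)\phi_\alpha^*$ has level $a$, so the Neyman-Pearson Lemma gives $1-R_1(\phi_a^*)\ge(a/\alpha)\{1-R_1(\phi_\alpha^*)\}$. Thus $R_1(\phi_a^*)-R_1(\phi_\alpha^*)\le1-a/\alpha$, which proves (4).

For (5), let $\bar b=Db/\|b\|_\Sigma$. Then $\|\bar b-b\|_\Sigma=|D-\|b\|_\Sigma|\le\|b-\beta\|_\Sigma$. Hence $2D\{D-\rho(b)\}=\|\bar b-\beta\|_\Sigma^2\le4\|b-\beta\|_\Sigma^2$. ∎

The next lemma controls the first term of (4). Its upper bound is the guarantee of Tong et al. (2018). Its lower bound is a routine binomial estimate of the kind used for conformal predictors (Vovk, 2012). It replaces the auxiliary order that Tong et al. (2020) take from Zhao et al. (2016). Write
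$$
\xi(\delta)=\sqrt{\frac{\log(1/\delta)}{2n_0'}} .
$$

**Lemma 2.** *Suppose $(1-\alpha)^{n_0'}\le\delta_0$. Conditionally on any $\mathcal S_0,\mathcal S_1$ for which $\hat\beta\ne0$, with probability at least $1-\delta_0-\delta_0'$,*
$$
\alpha-\xi(\delta_0)-\xi(\delta_0')\le R_0(\hat\phi_{k^*})\le\alpha .
$$

*Proof.* Apply the continuous distribution function of the class 0 score to the scores of $\mathcal S_0'$. This gives i.i.d. uniform variables $U_i$ with $R_0(\hat\phi_{k^*})=1-U_{(k^*)}$. Therefore
$$
\mathbb P\{R_0(\hat\phi_{k^*})>\alpha\}=\mathbb P(B_{1-\alpha}\ge k^*)\le\delta_0 .
$$
By minimality, $\mathbb P(B_{1-\alpha}\ge k^*-1)>\delta_0$. Hoeffding's inequality then forces $k^*-1<n_0'\{1-\alpha+\xi(\delta_0)\}$.

Put $p=1-\alpha+\xi(\delta_0)+\xi(\delta_0')$. The lower bound is trivial if $p\ge1$. Otherwise, by Hoeffding's inequality again, it fails with probability
$$
\mathbb P(U_{(k^*)}>p)=\mathbb P(B_p\le k^*-1)\le\mathbb P\big(B_p\le n_0'\{p-\xi(\delta_0')\}\big)\le\delta_0'. \qquad∎
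$$

To study the direction, regress $y$ on the single covariate $\widetilde X\beta$, which is nonzero almost surely. The least squares slope and residual are
$$
\tau=\frac{\beta^\top\hat\mu_d}{\beta^\top G\beta},\qquad r=y-\tau\widetilde X\beta .
$$
We will compare $\hat\beta$ with $\tau\beta$. Define
$$
\eta=\frac{\sigma^2\lambda}{s\Delta},\qquad p_1=2d\exp\Big(-\frac{m\lambda^2}{64\sigma^2}\Big),\qquad p_2=2d^2\exp\Big(-\frac{n\lambda^2}{16s^2\Delta^2}\Big).
$$
All statements below assume $0<\lambda<\Delta$. If $n\le3$, then $p_2>1$ and they are vacuous, so we take $n\ge4$.

**Lemma 3.** *If $0<\lambda<\Delta$, then with probability at least $1-p_1-p_2$,*
$$
\|n^{-1}\widetilde X^\top r\|_\infty\le\frac\lambda4,\qquad\|\hat\mu_d-\mu_d\|_\infty\le\frac\lambda4,\qquad\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\le\eta. \tag{6}
$$

*Proof.* Let $T_i=\beta^\top x_i$ and $W_i=x_i-\mu_dT_i/D^2$. Because $\Sigma\beta=\mu_d$ and $\beta^\top\mu_d=D^2$, the vector $W_i$ is uncorrelated with $T_i$, has covariance $\Sigma-\mu_d\mu_d^\top/D^2$, and has the same mean in both classes. So the $W_i$ are i.i.d. Gaussian and independent of $T=(T_1,\dots,T_n)$.

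Since $y$ is deterministic, $r$ is a function of $T$. As a least squares residual it satisfies $\sum_i r_i=\sum_i r_iT_i=0$ and $\|r\|\le\|y\|$. Therefore
$$
\widetilde X^\top r=\sum_i r_ix_i=\sum_i r_iW_i .
$$
Given $T$, each coordinate of $n^{-1}\widetilde X^\top r$ is thus a centered Gaussian variable with variance at most
$$
\sigma^2\|y\|^2/n^2=\sigma^2(1/n_0+1/n_1)\le2\sigma^2/m .
$$
The coordinates of $\hat\mu_d-\mu_d$ are centered Gaussian variables with the same variance bound. A union bound over these $2d$ coordinates shows that the first two inequalities in (6) hold except with probability at most $p_1$.

For fixed $v\ne0$ we have $(n-2)v^\top\widehat\Sigma v/\|v\|_\Sigma^2\sim\chi^2_{n-2}$. Let $t=\lambda/(s\Delta)<1$, and let $e_j$ be the coordinate vectors. Except with probability at most $2d^2e^{-(n-2)t^2/8}\le p_2$,
$$
|v^\top(\widehat\Sigma-\Sigma)v|\le t\|v\|_\Sigma^2
$$
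holds for all $d^2$ vectors $v=e_j$ and $v=e_j\pm e_k$, $j<k$. By polarization, $|\widehat\Sigma_{jk}-\Sigma_{jk}|\le t(\Sigma_{jj}+\Sigma_{kk})/2\le\eta$ for all $j,k$. ∎

The rest of the lasso analysis is deterministic, and is given in Appendix B.

**Proposition 4.** *If $0<\lambda<\Delta$ and (6) holds, then $\hat\beta\ne0$ and*
$$
D-\rho(\hat\beta)\le8(4+D^2+4\sigma^2\varphi)\,\lambda\sqrt{s\varphi}.
$$

### 4.2 NP oracle inequalities

These results combine into a bound that holds for every LDA model.

**Theorem 5.** *Suppose $0<\lambda<\Delta$ and $(1-\alpha)^{n_0'}\le\delta_0$. With probability at least $1-\delta_0-\delta_0'-p_1-p_2$, we have $R_0(\hat\phi_{k^*})\le\alpha$ and*
$$
R_1(\hat\phi_{k^*})-R_1(\phi_\alpha^*)\le\frac{\xi(\delta_0)+\xi(\delta_0')}{\alpha}+4(4+D^2+4\sigma^2\varphi)\,\lambda\sqrt{s\varphi}. \tag{7}
$$

*Proof.* The event (6) depends only on $\mathcal S_0,\mathcal S_1$, and Lemma 3 bounds its failure probability by $p_1+p_2$. On this event Proposition 4 applies, and in particular $\hat\beta\ne0$. Apply Lemma 2 conditionally on $\mathcal S_0,\mathcal S_1$, and insert both bounds into (4). ∎

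Tong et al. (2020) express their failure probability through
$$
\delta_1^*=\sum_{l=0}^1 2d\exp\Big(-c_2n_l\frac{\lambda^2(1-\kappa-2\varepsilon\varphi)^2}{16(1+\kappa)^2}\Big)+\sum_{l=0}^1(d+s)s\exp\Big(-\frac{c_1\tilde\varepsilon^2n^2}{4s^2n_l}\Big), \tag{8}
$$
where $\kappa<1$ and
$$
0<\varepsilon<\frac{\lambda(1-\kappa)}{4\varphi\{\lambda/2+(1+\kappa)\Delta\}},\qquad\tilde\varepsilon=\frac{(1+\kappa)\varepsilon\varphi}{1-\varepsilon\varphi}. \tag{9}
$$
Their constants $c_1,c_2$ are unspecified, and come from a concentration lemma that assumes a bound $\sigma^2$ on the diagonal of $\Sigma$. Here any $0<c_1\le2/3$ and $0<c_2\le1/(4\sigma^2)$ will do. Their theorem is contained in the following consequence of Theorem 5, proved in Appendix B.

**Theorem 6 (NP oracle inequalities).** *Suppose that $\|\mu_A^0\|^2\vee\|\mu_A^1\|^2\le c_0s$, $\kappa<1$, $0<\lambda<\Delta$ and*
$$
n_0'\ge\max\{4/(\alpha\delta_0),\ \delta_0^{-2},\ (\delta_0')^{-2}\}.
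$$
*With probability at least $1-\delta_0-\delta_0'-\delta_1^*$,*
$$
\begin{aligned}
\text{(I)}\quad&R_0(\hat\phi_{k^*})\le\alpha,\\
\text{(II)}\quad&R_1(\hat\phi_{k^*})-R_1(\phi_\alpha^*)\le\bar c_1(n_0')^{-1/4}+\bar c_2(\lambda s)^2(n_0\wedge n_1)^{1/2},
\end{aligned}
$$
*where $\bar c_1=1/\alpha$ and $\bar c_2=4\sigma^{-1}\sqrt\varphi\,(1+c_0\varphi+\sigma^2\varphi)$.*

For comparison, the main theorem of Tong et al. (2020) asserts (I) and bounds the excess type II error by
$$
\bar c_1(n_0')^{-\theta/4}+\bar c_2(\lambda s)^{1+\bar\gamma}m^{(1+\bar\gamma)/4}+\bar c_3e^{-\theta\sqrt m},\qquad\theta=\frac{1+\bar\gamma}{\underline\gamma}\wedge1 .
$$
Here $\underline\gamma$ is the order of their detection condition, and the margin order is $\bar\gamma=1$ under their Assumption 1. Since $\theta\le1$, inequality (II) implies this bound for every $\underline\gamma$, even without its third term. Their failure probability is $\delta_0+\delta_0'+\delta_1+\delta_2$ with $\delta_1\ge\delta_1^*$ and $\delta_2>0$, which exceeds ours.

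Every hypothesis of Theorem 6 is among theirs. We do not need their detection condition, their bounds on the oracle threshold, their lower bound on $D$, or their condition on the smallest nonzero coordinate of $\beta$. The condition $\kappa<1$ serves only to give meaning to (8) and (9).

The constants are free of $d$, $s$, $\lambda$ and the sample sizes. In the original proof $\bar c_2$ also depends on $\varphi$ and $c_0$. The factor $1/\alpha$ is controlled by the original hypotheses as well, because their detection condition, with constants $M_1$ and $\delta^*$, forces $\alpha\ge M_1(\delta^*)^{\underline\gamma}/2$.

**Remark 7.** Some rescaling of $\beta$, such as our factor $\tau$, is necessary. Fix the model and $w=n_0n_1/n^2$, and let $n\to\infty$ and $\lambda\to0$. By (3), $G\to\Sigma+w\mu_d\mu_d^\top$, so $\hat\beta\to\beta/(1+wD^2)$. The intermediate estimates of Tong et al. (2020) center $G$ at $\Sigma$ and $\hat\beta$ at $\beta$, and so omit this factor. Theorem 6 shows that their final conclusion is unaffected.

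## 5 Discussion

Lemmas 1 and 2 do not use the form of $\hat\beta$. Take any nonzero direction $\hat b$ estimated independently of $\mathcal S_0'$ and give it the umbrella threshold. With probability at least $1-\delta_0-\delta_0'$, the resulting classifier has type I error at most $\alpha$ and excess type II error at most
$$
\frac{\xi(\delta_0)+\xi(\delta_0')}{\alpha}+\frac1D\inf_{t>0}\|t\hat b-\beta\|_\Sigma^2 .
$$
Any estimation bound for the LDA direction therefore yields NP oracle inequalities. We do not claim that (7) is optimal, since faster lasso rates are available under restricted eigenvalue conditions (Gaynanova, 2020). The argument also relies on Gaussian classes with a common covariance, whereas margin and detection conditions can be formulated for general models.

## Appendix A. Neyman-Pearson Lemma and standard tail bounds

**Neyman-Pearson Lemma** (Lehmann and Romano, 2005, Theorem 3.2.1). Let $P_0,P_1$ have densities $f_0,f_1$, and let $\phi^*=\mathbf 1\{f_1>cf_0\}$ with $c\ge0$. Every measurable $\psi$ with values in $[0,1]$ and $\int\psi\,dP_0\le\int\phi^*dP_0$ satisfies $\int\psi\,dP_1\le\int\phi^*dP_1$.

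**Binomial tails** (Hoeffding, 1963). If $B\sim\text{Binomial}(N,p)$ and $t\ge0$, then $\mathbb P\{B\ge N(p+t)\}$ and $\mathbb P\{B\le N(p-t)\}$ are each at most $e^{-2Nt^2}$.

**Gaussian tails.** If $Z$ is a centered Gaussian variable with variance at most $v$, then $\mathbb P(|Z|>t)\le e^{-t^2/(2v)}$ for $t\ge0$.

**Chi-square tails** (Wainwright, 2019, Example 2.11). For $0<t<1$, $\mathbb P(|\chi_\nu^2/\nu-1|\ge t)\le2e^{-\nu t^2/8}$.

## Appendix B. Proofs

**Proof of Proposition 4.** By (3), the gradient of the squared loss in (2) at zero is $-2\hat\mu_d$. So zero is a minimizer only if $\|\hat\mu_d\|_\infty\le\lambda/2$. But (6) gives $\|\hat\mu_d\|_\infty\ge\Delta-\lambda/4>\lambda/2$. Hence $\hat\beta\ne0$.

By (1), $\eta L\le\sigma^2\varphi\lambda$ and $L/D\le\sqrt{s\varphi}$. It therefore suffices to prove
$$
D-\rho(\hat\beta)\le\frac{8(4+D^2)\lambda L+32\eta L^2}{D}. \tag{10}
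$$
The left side is at most $2D$, so we may assume $\lambda L\le2D^2$ and $\eta L^2\le D^2$. Then (6) gives
$$
|\beta^\top\hat\mu_d-D^2|\le\lambda L/4\le D^2/2,\qquad\beta^\top\widehat\Sigma\beta\le D^2+\eta L^2\le2D^2 .
$$
Thus $\tau>0$. By (3) and $n_0n_1/n^2\le1/4$,
$$
\frac1\tau\le\frac{\beta^\top\widehat\Sigma\beta}{\beta^\top\hat\mu_d}+\frac{\beta^\top\hat\mu_d}4\le4+D^2. \tag{11}
$$

Let $h=\hat\beta-\tau\beta$, so that $y-\widetilde X\hat\beta=r-\widetilde Xh$. Compare the objective (2) at $\hat\beta$ and at $\tau\beta$, and use (6) and $\|\hat\beta\|_1\ge\|h\|_1-\tau L$:
$$
h^\top Gh\le\frac2n\,r^\top\widetilde Xh+\lambda(\tau L-\|\hat\beta\|_1)\le2\lambda\tau L-\frac\lambda2\|h\|_1 .
$$
It follows that $\|h\|_1\le4\tau L$. Since $n\ge4$, (3) also gives $h^\top\widehat\Sigma h\le2h^\top Gh\le4\lambda\tau L$. By (6) and (11),
$$
\|\hat\beta/\tau-\beta\|_\Sigma^2\le\frac{h^\top\widehat\Sigma h+\eta\|h\|_1^2}{\tau^2}\le4(4+D^2)\lambda L+16\eta L^2 .
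$$
Applying (5) to $b=\hat\beta/\tau$ proves (10). ∎

**Proof of Theorem 6.** We may assume $\delta_1^*<1$. Theorem 5 applies because $(1-\alpha)^{n_0'}\le e^{-4/\delta_0}\le\delta_0$.

We first check that $p_1+p_2\le\delta_1^*$. Condition (9) implies $0<1-\kappa-2\varepsilon\varphi\le1$ and $\tilde\varepsilon\le\lambda/(4\Delta)$. In the first sum of (8), the term of the smaller class is therefore at least $p_1$. In the second sum, the larger class has $n_l\ge n/2$, so its term is at least
$$
q=(d+1)\exp\Big(-\frac{n\lambda^2}{48s^2\Delta^2}\Big).
$$
Since $q\le\delta_1^*<1$ and $2d^2\le(d+1)^3$, we get $p_2\le q^3\le q$.

It remains to bound the two terms of (7). For $\delta\in\{\delta_0,\delta_0'\}$,
$$
\log(1/\delta)\le\log\sqrt{n_0'}\le\sqrt{n_0'}/2 .
$$
So $\xi(\delta)\le(n_0')^{-1/4}/2$, and the first term is at most $\bar c_1(n_0')^{-1/4}$.

For the second term, (1) gives $D^2\le4c_0\varphi s$. Also $p_1<1$ gives $m\lambda^2>64\sigma^2\log2$, so $\lambda\sqrt m>4\sigma$. The second term is therefore at most
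$$
16\sqrt\varphi\,(1+c_0\varphi+\sigma^2\varphi)\,\lambda s^{3/2}\cdot\frac{\lambda\sqrt m}{4\sigma}\le\bar c_2(\lambda s)^2\sqrt m . \qquad∎
$$

## References

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

Fan, J., Feng, Y. and Tong, X. (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. *Journal of the Royal Statistical Society, Series B*, 74, 745–771.

Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli*, 26, 286–322. arXiv:1809.04669.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10, 971–988.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

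Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

Liu, L., Chen, E., Han, Y. and Xia, L. (2025). Tensor Neyman-Pearson classification: theory, algorithms, and error control. arXiv:2512.04583.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika*, 99, 29–42.

Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research*, 17. arXiv:1511.08102.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, 62, 1528–1537.

Rigollet, P. and Tong, X. (2011). Neyman-Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research*, 12, 2831–2855.

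Scott, C. and Nowak, R. (2005). A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51, 3806–3819.

Tong, X. (2013). A plug-in approach to Neyman-Pearson classification. *Journal of Machine Learning Research*, 14, 3011–3040.

Tong, X., Feng, Y. and Li, J. J. (2018). Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4, eaao1659.

Tong, X., Xia, L., Wang, J. and Feng, Y. (2020). Neyman-Pearson classification: parametrics and sample size requirement. *Journal of Machine Learning Research*, 21(12), 1–48. arXiv:1802.02557.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, 475–490.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Wang, J., Xia, L., Bao, Z. and Tong, X. (2024). Non-splitting Neyman-Pearson classifiers. *Journal of Machine Learning Research*, 25. arXiv:2112.00329.

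Zhao, A., Feng, Y., Wang, L. and Tong, X. (2016). Neyman-Pearson classification under high-dimensional settings. *Journal of Machine Learning Research*, 17. arXiv:1508.03106.
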